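\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}

\title{Independent policy optimization for mean-variance team stochastic games: Nash equilibria at a nearly optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microgrids that share a connection to the main grid want their joint exchange power to be both profitable and steady. Hu and Xia model this task as a mean-variance team stochastic game (MV-TSG) and show that independent projected gradient ascent approaches a first-order stationary point. Such a point can be far from a Nash equilibrium. We strengthen their theorem in three ways. First, an independent conditional gradient method reaches an $\epsilon$-stationary point in $O(1/\epsilon)$ expected iterations, whatever the number of actions, whereas their method can need order $\epsilon^{-2}$. Second, an independent search over pseudo means reaches an $\epsilon$-Nash equilibrium with $\widetilde O(\epsilon^{-3/2})$ policy evaluations, and almost surely settles at an exact equilibrium in finite time. Third, the exponent $3/2$ is optimal. For every positive variance weight, even a centralized randomized algorithm needs $\widetilde\Omega(\epsilon^{-3/2})$ exact evaluations on some rapidly mixing two-agent game. Mean-variance equilibria are therefore strictly harder to find than stationary points or risk-neutral equilibria.
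\end{abstract}

\section{Introduction}

In a multi-microgrid system without a central controller, each microgrid schedules its own storage and curtailment, while the main grid sees only the total exchange power. The long-run mean of this power determines revenue, and its long-run variance measures the stress on the network. \citet{HX} formulate the resulting problem as a mean-variance team stochastic game (MV-TSG), in which $N$ agents share the objective $J=\text{mean}-\beta\cdot\text{variance}$.

Their main theorem concerns mean-variance independent projected gradient ascent (MV-IPGA). It states that the stationarity measure tends to zero, and that an $\epsilon$-stationary policy appears within $4L_J\Delta_J/\epsilon$ iterations. Here $\Delta_J$ is the range of $J$. The smoothness constant $L_J$ is linear in the numbers of agents and actions, and quadratic in the number of states $S$ and in a mixing coefficient $\kappa_0$.

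Two issues remain. The first is the solution concept. When $\beta>0$, a single microgrid may gain a constant amount by leaving a stationary policy, or even a strict local maximum. The second is the rate. The proof in \citet{HX} bounds the square of a gradient mapping and then uses the result as a bound on its norm. We show that MV-IPGA can in fact need order $L_J\Delta_J/\epsilon^2$ iterations.

This paper resolves both issues. Our contributions are the following.
\begin{itemize}
\item Algorithm~\ref{alg:cg} reaches an $\epsilon$-stationary policy within $e^2N(\kappa_0S+1)\Delta_J/\epsilon$ expected iterations (Theorem~\ref{thm:st}). This is smaller than even the bound stated for MV-IPGA.
\item Algorithm~\ref{alg:ne} reaches an $\epsilon$-Nash equilibrium (NE), against arbitrary stationary deviations, with $\widetilde O(ND(1+\beta)^{3/2}\epsilon^{-3/2})$ policy evaluations (Theorem~\ref{thm:ne}). Here $D$ is the usual distribution mismatch coefficient, and $\widetilde O$ hides logarithms. To our knowledge, no polynomial bound for this problem was known.
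\item No algorithm based on policy evaluations can improve the exponent $3/2$, even when $N=2$ and $D\le3$ (Theorem~\ref{thm:lb}). For $\beta\ge1$ the complexity of this class is $\widetilde\Theta((\beta/\epsilon)^{3/2})$. This is our main technical result.
\end{itemize}
In both algorithms all agents run the same rule, with private random numbers and no messages or prescribed order of updates. Unlike MV-IPGA, the algorithms are randomized and compare values of the common objective.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:pg} treats stationary points and Section~\ref{sec:ne} treats equilibria. Section~\ref{sec:end} concludes. All proofs are in the appendix.

\section{Literature review}\label{sec:lit}
We first review mean-variance optimization, and then upper and lower bounds for learning in games.

\subsection{Mean-variance optimization}
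\citet{X16,X20} replaces the mean inside the variance by a free parameter, the pseudo mean, and derives performance difference formulas. \citet{XM} search over this parameter to solve the single-agent problem globally. Their worst-case bound is proportional to the number of deterministic policies. Our Algorithm~\ref{alg:ne} uses their reduction.

The closest work on teams, besides \citet{HX}, is \citet{HXa}. It shows that stationary policies need not be local equilibria, and gives a sequential policy iteration that terminates at a \emph{local} NE, without a polynomial bound. \citet{BPV} obtain an $\epsilon$-NE in $O(\epsilon^{-2})$ iterations in potential games whose utilities are concave in the occupancy measures. The mean-variance objective is convex in the occupancy measure, so their result does not apply.

\subsection{Learning equilibria in potential games}
For risk-neutral Markov potential games, independent gradient methods find an $\epsilon$-NE in $O(\epsilon^{-2})$ iterations, under discounted \citep{Ding} and average rewards \citep{Cheng}. It is well known that $O(1/\epsilon)$ improving best responses suffice when agents move one at a time \citep[e.g.,][]{Song}. We borrow the rule of experimenting at random and keeping only improvements from \citet{Marden}. Our local step is the conservative policy update of \citet{KL}, which \citet{BR} analyze with constant step sizes in discounted problems.

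First-order lower bounds have been studied for zero-sum matrix games \citep{Had,KS}. \citet{Had} observe that one exact query can identify any member of a countable family, which is why our hard instances contain continuous noise. \citet{BaRu} prove communication lower bounds for mixed equilibria of potential games, and we follow them in making the players imitate each other along a hidden path. We also use the idea of a chain that must be discovered link by link \citep{Carmon}, and the averaged divergence argument of \citet{ACD}.

\section{Problem description and modeling}\label{sec:model}
This section defines the game, the two solution concepts and the information available to the agents.

\subsection{Mean-variance team stochastic game model}
There are $N$ agents, a state space $\mathcal S$ of size $S$, finite action sets $\mathcal A_i$ of size at most $A_{\max}$, a transition law $P$, and a common reward $r(s,\bm a)\in[0,1]$. Agent $i$ uses a stationary policy $\theta_i\in\mathcal X_i=\Delta(\mathcal A_i)^{S}$. As in \citet{HXa} and \citet{Cheng}, every joint policy $\theta$ is assumed to induce an irreducible aperiodic chain $P^\theta$, with stationary law $\pi^\theta$. Taking expectations under $s\sim\pi^\theta$ and $\bm a\sim\theta(\cdot|s)$, put
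\[
\eta^\theta=\E[r],\qquad J(\theta)=\eta^\theta-\beta\,\E[(r-\eta^\theta)^2],\qquad \beta\ge0 .
\]
The range $\Delta_J=\max J-\min J$ is at most $1+\beta/4$. We use two constants of \citet{Cheng},
\[
\kappa_0=\max_\theta\frac1{1-|\lambda_2(P^\theta)|},\qquad
D=\max_{\theta,\theta',s}\frac{\pi^\theta(s)}{\pi^{\theta'}(s)},
\]
where $\lambda_2$ is the eigenvalue of second largest modulus (zero if $S=1$).

\subsection{Solution concepts and policy evaluation}
Define
\[
\ST(\theta)=\max_i\max_{\theta_i'\in\mathcal X_i}(\theta_i'-\theta_i)^\top\nabla_{\theta_i}J(\theta),\qquad
\Gap(\theta)=\max_i\max_{\theta_i'\in\mathcal X_i}J(\theta_i',\theta_{-i})-J(\theta).
\]
A policy is \emph{$\epsilon$-stationary} if $\ST\le\epsilon$, and an \emph{$\epsilon$-NE} if $\Gap\le\epsilon$.

For a one-step reward $f$ with stationary mean $\bar f$ under $\theta$, the marginal action value of agent $i$ is
\[
\overline Q^\theta_{f,i}(s,a_i)=\sum_{t\ge0}\E_\theta\big[f(s_t,\bm a_t)-\bar f\mid s_0=s,\ a_{i,0}=a_i\big].
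\]
One \emph{evaluation} of a joint policy $\theta$ tells agent $i$ the exact values of $\eta^\theta$, $J(\theta)$, $\pi^\theta$, $\overline Q^\theta_{r,i}$ and $\overline Q^\theta_{r^2,i}$. By Lemma~\ref{lem:pd} below, one iteration of MV-IPGA can be carried out with one evaluation.

\section{Independent policy gradient}\label{sec:pg}
We first collect the basic identities. We then show what MV-IPGA cannot do, and give a faster method.

\subsection{Value functions and properties}
For a pseudo mean $y\in[0,1]$, let $f_y=r-\beta(r-y)^2$, and let $F_y(\theta)$ be its stationary mean. By linearity,
\[
\overline Q^\theta_{f_y,i}=(1+2\beta y)\overline Q^\theta_{r,i}-\beta\,\overline Q^\theta_{r^2,i}.
\]
Write $\overline A^\theta_{y,i}(s,a_i)=\overline Q^\theta_{f_y,i}(s,a_i)-\sum_b\theta_i(b|s)\overline Q^\theta_{f_y,i}(s,b)$ for the advantage. Let $\hat\theta_i(\theta,y)$ be a deterministic policy that maximizes it in every state. The next identities are known \citep{X20,XM,HX}; Appendix~\ref{pf:pd} recalls the proof.

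\begin{lemma}[Performance difference]\label{lem:pd}
We have $F_y(\theta)=J(\theta)-\beta(\eta^\theta-y)^2$. For $\theta'=(\theta_i',\theta_{-i})$,
\begin{equation}\label{eq:pd}
F_y(\theta')-F_y(\theta)=\sum_s\pi^{\theta'}(s)\sum_{a_i}\theta_i'(a_i|s)\overline A^\theta_{y,i}(s,a_i).
\end{equation}
Moreover, $\hat\theta_i(\theta,\eta^\theta)$ maximizes $(\theta_i'-\theta_i)^\top\nabla_{\theta_i}J(\theta)$ over $\theta_i'$, and the maximum is
\[
g_i(\theta)=\sum_s\pi^\theta(s)\max_{a_i}\overline A^\theta_{\eta^\theta,i}(s,a_i).
\]
\end{lemma}

\subsection{Limitations of projected gradient ascent}
MV-IPGA updates $\theta_i\leftarrow\mathrm{Proj}_{\mathcal X_i}(\theta_i+\alpha\nabla_{\theta_i}J(\theta))$. \citet[Theorem~1]{HX} take $\alpha=1/L_J$, where
\[
L_J=NA_{\max}\Big(6\beta\big(1+\tfrac12\kappa_0S\big)^2+(1+\beta)\big(\kappa_0S+\kappa_0^2S^{3/2}+\kappa_0\sqrt S+1\big)\Big).
\]

\begin{proposition}\label{prop:ex}
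The following happen already with one agent, two states, two actions and $\kappa_0=D=1$.
\begin{itemize}
\item[(a)] For every $\beta>1$ there is a game in which MV-IPGA, with any step size and from an open set of initial policies, converges to a strict local maximum with $\Gap=1$.
\item[(b)] For $\beta=0$ and every $\epsilon\le1/4$ there is a game with $\Delta_J=4\epsilon$ in which MV-IPGA, with $\alpha=1/L_J$ and the uniform initial policy, needs at least $L_J\Delta_J/(16\epsilon^2)$ iterations to become $\epsilon$-stationary.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{pf:ex}. Part (b) shows that the count $4L_J\Delta_J/\epsilon$ does not hold for MV-IPGA in general. It does not affect the asymptotic statement of \citet{HX}.

\subsection{Conditional gradient ascent and its convergence}
A smoothness argument guarantees a gain of order $g_i^2$ per step. The next lemma gives a gain of order $g_i$, because a step of fixed length preserves a constant fraction of the stationary probability of every state. It is proved in Appendix~\ref{pf:step}.

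\begin{lemma}[Linear improvement]\label{lem:step}
Let $(\alpha,H)$ be any of the following pairs:
\begin{itemize}
\item[(i)] $\alpha=1/(\kappa_0S+1)$ and $H=e(\kappa_0S+1)$;
\item[(ii)] $\alpha=1$ and $H=D$;
\item[(iii)] $\alpha=1/(\tau+1)$ and $H=2e(\tau+1)$, where $\tau\ge1$ is an integer with $(P^\theta)^\tau(s,s')\ge\pi^\theta(s')/2$ for all $\theta,s,s'$.
\end{itemize}
Then for every $\theta$ and $i$,
\[
J\big((1-\alpha)\theta_i+\alpha\hat\theta_i(\theta,\eta^\theta),\ \theta_{-i}\big)-J(\theta)\ge g_i(\theta)/H .
\]
In particular, $\ST\le H\cdot\Gap$.
\end{lemma}

The lemma concerns a move by one agent. In Algorithm~\ref{alg:cg}, private coins make such moves frequent, and harmful joint moves are undone. All agents see the same $J$, so they agree on when to undo. Each iteration costs one evaluation.

\begin{algorithm}[ht]
\caption{Independent conditional gradient ascent for MV-TSGs (agent $i$)}\label{alg:cg}
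\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\alpha$. Choose any $\theta_i^{(0)}$ and evaluate $\theta^{(0)}$.
\FOR{$k=0,1,\dots$}
\STATE With probability $1/N$, set $\tilde\theta_i=(1-\alpha)\theta_i^{(k)}+\alpha\hat\theta_i(\theta^{(k)},\eta^{\theta^{(k)}})$. Otherwise set $\tilde\theta_i=\theta_i^{(k)}$.
\STATE Evaluate $\tilde\theta$. Set $\theta_i^{(k+1)}=\tilde\theta_i$ if $J(\tilde\theta)>J(\theta^{(k)})$, and $\theta_i^{(k+1)}=\theta_i^{(k)}$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:st}
Let all agents run Algorithm~\ref{alg:cg}, with $(\alpha,H)$ as in Lemma~\ref{lem:step}. Then
\[
\E\sum_{k=0}^\infty\ST(\theta^{(k)})\le eNH\Delta_J .
\]
Hence $\ST(\theta^{(k)})\to0$ almost surely, and the expected number of iterates that are not $\epsilon$-stationary is at most $eNH\Delta_J/\epsilon$. With probability at least $1-\delta$, some $\theta^{(k)}$ with $k\le\lceil e^2NH\Delta_J/\epsilon\rceil\lceil\log(1/\delta)\rceil$ is $\epsilon$-stationary.
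\end{theorem}

The proof is in Appendix~\ref{pf:st}. With choice (i) and $A_{\max}\ge2$, we have $eNH=e^2N(\kappa_0S+1)<4L_J$. For fixed $\beta>0$, the ratio of the two sides is of order $A_{\max}\kappa_0S$. Choices (ii) and (iii) also remove the explicit dependence on $S$.

\section{Independent learning of Nash equilibria for MV-TSGs}\label{sec:ne}
We now pass from stationary points to equilibria. We give an algorithm, and then show that its rate is optimal up to logarithms.

\subsection{Pseudo-mean search and its convergence}
A profitable deviation may have a mean far from the current one, and the gradient does not detect it. By Lemma~\ref{lem:pd}, it is enough to guess that mean to within about $\sqrt{\epsilon/\beta}$ and then solve an ordinary average-reward problem. Algorithm~\ref{alg:ne} guesses at random. It does not need to know $\epsilon$, and $D$ may be replaced throughout by any upper bound.

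\begin{algorithm}[ht]
\caption{Independent pseudo-mean search for MV-TSGs (agent $i$)}\label{alg:ne}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $D$. Choose any $\theta_i^{(0)}$ and evaluate $\theta^{(0)}$.
\FOR{$k=0,1,\dots$}
\STATE Become active with probability $1/N$. Draw $y_i$ uniformly from $[0,1]$. Set $\tilde\theta_i=\theta_i^{(k)}$.
\FOR{$\ell_k=\lceil2D\log(k+2)\rceil$ rounds}
\STATE If active, set $\tilde\theta_i\leftarrow\hat\theta_i(\tilde\theta,y_i)$.
\STATE Evaluate $\tilde\theta$.
\ENDFOR
\STATE Set $\theta_i^{(k+1)}=\tilde\theta_i$ if $J(\tilde\theta)>J(\theta^{(k)})$, and $\theta_i^{(k+1)}=\theta_i^{(k)}$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ne}
Let all agents run Algorithm~\ref{alg:ne}. Almost surely, $\theta^{(k)}$ is eventually constant and equal to an exact NE. For $\epsilon,\delta\in(0,1)$, put
\[
K=\Big\lceil2\sqrt{(1+\beta)/\epsilon}\Big\rceil+
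\Big\lceil\frac{2e^2N\Delta_J}{\epsilon}\max\big\{1,2\sqrt{\beta/\epsilon}\big\}\Big\rceil\lceil\log(1/\delta)\rceil .
\]
With probability at least $1-\delta$, some $\theta^{(k)}$ with $k\le K$ is an $\epsilon$-NE. These iterates use at most $1+K\ell_K=\widetilde O\big(ND(1+\beta)^{3/2}\epsilon^{-3/2}\big)$ evaluations.
\end{theorem}
The proof is in Appendix~\ref{pf:ne}. For $\beta=0$ the count $1+K\ell_K$ is $\widetilde O(ND/\epsilon)$.

\subsection{A matching lower bound}
Algorithm~\ref{alg:ne} repeats the search over $y$ after every improvement. One might hope to share work between searches, to test many pseudo means with one mixed policy, or to stop early at a mixed equilibrium. The next theorem rules this out. It allows any centralized randomized algorithm that knows everything except $P$, chooses joint policies adaptively, and receives the evaluations of all agents. An output policy counts as one more evaluation.

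\begin{theorem}\label{thm:lb}
There is an absolute constant $\lambda_0$ with the following property. Let $\beta,\epsilon>0$ satisfy $\lambda:=\min\{\beta,\beta^3\}/\epsilon\ge\lambda_0$. For every algorithm there is a two-agent MV-TSG with $D\le3$, $\kappa_0\le4$, $S\le\sqrt\lambda$ and $A_{\max}\le\lambda^{100}$ on which, with probability at least $2/3$, none of the first $\lambda^{3/2}/(\log\lambda)^{43}$ evaluated policies is an $\epsilon$-NE.
\end{theorem}

We have not optimized the exponents $100$ and $43$. The proof, in Appendix~\ref{pf:lb}, has the following plan. The agents choose vertices of a hidden tree and are penalized for being apart, so that every approximate equilibrium lies at the far end of the tree. The way there passes about $\lambda$ junctions. At each junction, the correct branch looks better than the others at only one of about $\sqrt\lambda$ pseudo means, and finding it costs about $\sqrt\lambda$ evaluations.

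For $N=2$ and $D\le3$, Theorem~\ref{thm:st} finds a stationary point with $O((1+\beta)/\epsilon)$ evaluations, and Theorem~\ref{thm:ne} finds a risk-neutral equilibrium with $\widetilde O(1/\epsilon)$. Theorem~\ref{thm:lb} separates mean-variance equilibria from both.

\section{Conclusion and discussion}\label{sec:end}
Independent agents can reach Nash equilibria of an MV-TSG, and not only stationary points. For each fixed $\beta>0$, the best rate that is free of the numbers of states and actions is $\epsilon^{-3/2}$ up to logarithms, and a central coordinator cannot improve the exponent.

Several questions remain open. We have not shown that the dependence on $N$, on $D$, or on small $\beta$ is optimal. The hard games grow polynomially with $1/\epsilon$, so the lower bound does not concern a fixed small game. Finally, like the theorem of \citet{HX}, our results assume exact evaluations and do not address sample complexity.

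\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pd}}\label{pf:pd}
The first identity follows from $\E(r-y)^2=\E(r-\eta^\theta)^2+(\eta^\theta-y)^2$. Let $V$ be the value function of $f_y$ under $\theta$. The inner sum in \eqref{eq:pd} equals
\[
\E_{\bm a\sim\theta'}f_y(s,\bm a)-F_y(\theta)+(P^{\theta'}V)(s)-V(s).
\]
Averaging over $\pi^{\theta'}$ cancels the last two terms and proves \eqref{eq:pd}. Taking $y=\eta^\theta$ gives
\begin{equation}\label{eq:pdJ}
J(\theta')-J(\theta)=\sum_s\pi^{\theta'}(s)\sum_{a_i}\theta_i'(a_i|s)\overline A^\theta_{\eta^\theta,i}(s,a_i)+\beta(\eta^{\theta'}-\eta^\theta)^2 .
\end{equation}
Apply this to $\theta_i+t(\theta_i'-\theta_i)$ and let $t\downarrow0$. The advantage has mean zero under $\theta_i$, and $\pi^\theta$ is smooth in $\theta$. So the directional derivative is $\sum_s\pi^\theta(s)\sum_{a_i}\theta_i'(a_i|s)\overline A^\theta_{\eta^\theta,i}(s,a_i)$, which we maximize state by state. \qed

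\subsection{Proof of Proposition~\ref{prop:ex}}\label{pf:ex}
Let the next state be uniform on two states, whatever the action. In both states the two actions pay $0$ and $r_0$. Let $t_s$ be the probability of the second action in state $s$, and let $t=(t_1+t_2)/2$. Then $J=j(t):=r_0t-\beta r_0^2t(1-t)$. MV-IPGA adds $\alpha j'(t)/4$ to each $t_s$ and clips the result to $[0,1]$.

(a) Take $r_0=1$. The function $j'$ is increasing, and negative for $t<(\beta-1)/(2\beta)$. From this region the iterates decrease to $t=0$, a strict local maximum. There $J=0$, while $j(1)=1$.

(b) Take $r_0=4\epsilon$. Then $\ST=4\epsilon(1-t)$, so $t$ must rise from $1/2$ to $3/4$. Each step adds $\epsilon/L_J$, so this takes at least $L_J/(4\epsilon)=L_J\Delta_J/(16\epsilon^2)$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}
Write $P,\pi$ for the chain and stationary law before the step, and $P',\pi'$ for those after it. By \eqref{eq:pdJ}, the gain is at least $\alpha\sum_s\pi'(s)\max_{a_i}\overline A^\theta_{\eta^\theta,i}(s,a_i)$. Each maximum is nonnegative, so it suffices to prove $\alpha\pi'\ge\pi/H$ entrywise. Note that $P'=(1-\alpha)P+\alpha P''$ for a stochastic matrix $P''$.

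Case (ii) is the definition of $D$. In case (iii), $\pi'=\pi'(P')^\tau\ge(1-\alpha)^\tau\pi'P^\tau\ge\pi/(2e)$.

In case (i), put $q=\alpha/(1-\alpha)=1/(\kappa_0S)$. The equation $\pi'=\pi'P'$ becomes
\[
\pi'=(\pi'P'')\;q(qI+I-P)^{-1}.
\]
By the matrix forest theorem \citep{CA}, every entry of $\operatorname{adj}(qI+I-P)$ is a polynomial in $q$ with nonnegative coefficients; the coefficients are total weights of spanning forests. Let $1,\lambda_2,\dots,\lambda_S$ be the eigenvalues of $P$. The matrix $\operatorname{adj}(I-P)$ is a multiple of $\one\pi$ and has trace $\prod_{k\ge2}(1-\lambda_k)>0$. Also $\det(qI+I-P)=q\prod_{k\ge2}(q+1-\lambda_k)>0$. Since $|1-\lambda_k|\ge1/\kappa_0$, we obtain entrywise
\[
q(qI+I-P)^{-1}\ge\one\pi\prod_{k\ge2}\Big|\frac{1-\lambda_k}{q+1-\lambda_k}\Big|\ge\frac{\one\pi}{(1+q\kappa_0)^{S-1}}\ge\frac{\one\pi}{e}.
\]
As $\pi'P''$ is a probability vector, $\pi'\ge\pi/e$. \qed

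\subsection{Proof of Theorem~\ref{thm:st}}\label{pf:st}
The objective never decreases. An agent with the largest $g_i(\theta^{(k)})$ is the only one to move with probability $N^{-1}(1-1/N)^{N-1}\ge1/(eN)$. By Lemma~\ref{lem:step}, the conditional expected gain in iteration $k$ is at least $\ST(\theta^{(k)})/(eNH)$. The gains sum to at most $\Delta_J$. This proves the displayed bound, and with it the almost sure convergence and the expected count.

The same count $B=eNH\Delta_J/\epsilon$ holds from any time on, conditionally on the past. By Markov's inequality, a run of $\lceil eB\rceil$ iterates contains no $\epsilon$-stationary policy with conditional probability at most $1/e$. Apply this to $\lceil\log(1/\delta)\rceil$ consecutive runs. \qed

\subsection{Proof of Theorem~\ref{thm:ne}}\label{pf:ne}
Suppose that agent $i$ alone is active in iteration $k$, with pseudo mean $y$. The inner loop is then policy iteration, and it contracts by a standard argument \citep[cf.][]{AE}. Let $F^*=\max_{\theta_i}F_y(\theta_i,\theta_{-i}^{(k)})$, and let $\pi^*$ be the stationary law of a maximizer. For consecutive inner iterates $\theta,\theta'$, put $u(s)=\max_{a_i}\overline A^\theta_{y,i}(s,a_i)\ge0$. By \eqref{eq:pd},
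\[
F^*-F_y(\theta)\le\sum_s\pi^*(s)u(s)\le D\sum_s\pi^{\theta'}(s)u(s)=D\big(F_y(\theta')-F_y(\theta)\big).
\]
Since $f_y\in[-\beta,1]$, the final error is at most $(1+\beta)(1-1/D)^{\ell_k}\le(1+\beta)/(k+2)^2$. This is at most $\epsilon/4$ for $k\ge k_0:=\lceil2\sqrt{(1+\beta)/\epsilon}\rceil$.

Let $k\ge k_0$ and $\Gap(\theta^{(k)})>\epsilon$. Choose $i$ and $\theta^*=(\theta_i^*,\theta_{-i}^{(k)})$ attaining the gap. With probability at least $(eN\max\{1,2\sqrt{\beta/\epsilon}\})^{-1}$, agent $i$ alone is active and $\beta(y_i-\eta^{\theta^*})^2\le\epsilon/4$. On this event, Lemma~\ref{lem:pd} gives
\[
J(\tilde\theta)\ge F_{y_i}(\tilde\theta)\ge F_{y_i}(\theta^*)-\epsilon/4\ge J(\theta^*)-\epsilon/2>J(\theta^{(k)})+\epsilon/2 .
\]
So from any time $k\ge k_0$ on, the conditional expected number of iterates that are not $\epsilon$-NE is at most $2eN\Delta_J\epsilon^{-1}\max\{1,2\sqrt{\beta/\epsilon}\}$. The bound $K$ follows as in Appendix~\ref{pf:st}.

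Finally, each $\theta_i^{(k)}$ is deterministic or equals $\theta_i^{(0)}$, so the iterates lie in a finite set. Every change strictly increases $J$, so they are eventually constant. Take $\epsilon$ below every positive value of $\Gap$ on this set. Almost surely only finitely many iterates have a gap above $\epsilon$, so the final policy is an exact NE. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{pf:lb}
The proof uses four auxiliary lemmas. Its notation is local to this subsection. Let $L$ be a large integer. The symbols $O(\cdot)$, $\asymp$ and $o(\cdot)$ refer to $L\to\infty$ and involve only absolute constants. Set
\begin{gather*}
\Lambda=7L,\quad Z=2^L/100,\quad K=\lfloor Z/(50\Lambda)\rfloor,\quad \nu=25\Lambda,\quad n=\big\lfloor\sqrt{Z/(100\nu)}\big\rfloor,\quad m=4n,\\
B=2^{15L},\quad M=2^{100L},\quad \epsilon_0=L^{-9},\quad \sigma=L^{-10},\quad \sigma_0=2^{-2L},\quad R^2=120L^22^L,\\
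T_0=\lfloor n/L^{24}\rfloor,\qquad T=\lfloor KT_0/2\rfloor\le2^{2L}.
\end{gather*}
Note that $Z/10\le\nu m^2\le Z/6$.

\subsubsection*{Games given by a tensor}
Both agents have an action set $\mathcal A$ of size $M$, which contains a special action $\bot$. For a tensor $\Theta\in\mathbb R^{\mathcal A\times\mathcal A\times\{0,\dots,n\}}$, write $U(u,v)=\Theta(u,v,0)$ and $w(u,v)=(\Theta(u,v,l))_{l=1}^n$. A vector in place of an index denotes contraction, and $\|\cdot\|$ is the Euclidean norm. Call $\Theta$ \emph{admissible} if $|U|\le R^2/6$ and $|w|\le\nu$ entrywise.

For $w\in[-\nu,\nu]^n$, define $p=p(w)\in[\frac12,\frac32]^m$ by
\[
(p_{4l-3},p_{4l-2},p_{4l-1},p_{4l})=(1,1,1,1)+\frac{w_l}{2\nu}(1,-1,-1,1),\qquad l=1,\dots,n.
\]
Then $\sum_jp_j=m$. For $q\in[0,1]^m$, $s\in[0,1]$ and $x,z\in\Delta(\mathcal A)$, put
\begin{align*}
\Gamma(w,q,s)&=\nu\Big[\Big(ms+\sum_jp_jq_j\Big)^2-\sum_j(2j-1)p_jq_j\Big],\\
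G_\Theta(x,q,z)&=U(x,z)+\Gamma\big(w(x,z),q,z(\bot)\big).
\end{align*}
We have $|\Gamma|\le4\nu m^2\le Z$. We view $G_\Theta$ as a team game in which agent 1 chooses $(x,q)$ and agent 2 chooses $z$. The key property of $\Gamma$ is
\begin{equation}\label{eq:max}
\max_q\Gamma(w,q,0)=\max\{0,w_1,\dots,w_n\}.
\end{equation}
To see this, use $t^2=\max_y(2ty-y^2)$ and maximize over $q$ first. The left side becomes
\[
\max_y\ \nu\Big[\sum_jp_j(2y-2j+1)_+-y^2\Big]
=\max_y\Big[-\nu\operatorname{dist}(y,\{0,\dots,m\})^2+\sum_lw_l\chi_l(y)\Big].
\]
Here $\chi_l$ is the trapezoidal function that equals $1$ on $[4l-\frac52,4l-\frac32]$ and vanishes outside $[4l-\frac72,4l-\frac12]$. These supports are disjoint, which gives ``$\le$'' in \eqref{eq:max}. The choices $y=0$ and $y=4l-2$ give ``$\ge$''.

\begin{lemma}[Embedding]\label{lem:emb}
Let $a=\min\{1,\beta\}/(200R)$. Every admissible $\Theta$ defines an MV-TSG with $m+8$ states, $D\le3$ and $\kappa_0\le4$, in which only $P$ depends on $\Theta$, such that:
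\begin{itemize}
\item[(a)] The policy of agent 1 determines an arbitrary pair $(x,q)$, that of agent 2 determines an arbitrary $z$, and $J=\frac12-\frac\beta{32}+\beta a^2G_\Theta(x,q,z)$.
\item[(b)] An evaluation can be computed by observing $\Theta(x,z,\cdot)$, and then $\Theta(\cdot,z,c)$ and $\Theta(x,\cdot,c)$ for two adaptively chosen vectors $c$.
\end{itemize}
\end{lemma}

\begin{proof}
There are a hub, $m+4$ middle states, and three terminal states with rewards $1$, $0$ and $\frac12$. All other rewards are $\frac12$. Terminal states return to the hub. The hub returns to itself with probability $\frac12$. Otherwise, under actions $(u,v)$, it moves to a middle state according to the table below, which also attaches a pair $(\xi,\omega)$ to each middle state and action.
\[
\begin{array}{lll}
\text{middle states}&\text{probability}&(\xi,\omega)\\\hline
\text{two states}&(1\pm3U(u,v)/R^2)/6&(0,\ \pm R^2)\\
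\text{two states}&(1\pm\frac12\one\{v=\bot\})/6&(\pm6\sqrt\nu\,m,\ 0)\\
j=1,\dots,m&p_j(w(u,v))/(3m)&(3\sqrt\nu\,m,\ -3\nu m(2j-1))\text{ or }(0,0)
\end{array}
\]
In state $j$ the first pair applies if agent 1 plays $\bot$ there, and the second applies otherwise. Let $q_j$ be the probability of the first case, and let $x,z$ be the action distributions at the hub. A middle state moves to the terminal states with rewards $1$ and $0$ with respective probabilities
\[
t_\pm=\tfrac14\pm4a\xi+8a\xi/\beta-8a^2\omega,
\]
and otherwise to the third terminal state. Since $|\xi|\le R$ and $|\omega|\le R^2$, we have $t_\pm\in[0.18,0.32]$.

Under every policy the three layers have stationary masses $\frac12,\frac14,\frac14$. The probability of any state varies by a factor of at most $3$, so $D\le3$. An eigenvector with a nonzero eigenvalue $\mu$ is constant on each layer, which gives $2\mu^3=\mu^2+1$. Thus $\mu=1$ or $|\mu|=2^{-1/2}$, and $\kappa_0\le4$.

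Taking expectations over one passage through the middle layer,
\[
\eta-\tfrac12=\tfrac18\E(t_+-t_-)=a\E\xi,\qquad
\E_\pi(r-\tfrac12)^2=\tfrac1{16}\E(t_++t_-)=\tfrac1{32}+\tfrac a\beta\E\xi-a^2\E\omega .
\]
Hence $J=\frac12-\frac\beta{32}+\beta a^2[\E\omega+(\E\xi)^2]$. By the table, the bracket is $G_\Theta$.

For (b), the policy and $\Theta(x,z,\cdot)$ determine $P^\theta$. They therefore determine $\pi^\theta$, $\eta$, $J$, the value functions of $r$ and $r^2$, and all action values away from the hub. For each of these two rewards, the joint action value at the hub is a known affine function of $\Theta(u,v,\cdot)$. Take $c$ to be its linear part.
\end{proof}

\subsubsection*{The random instance}
Build a tree from a root $o_1$ in $K$ stages. In stage $k$, attach to $o_k$ a family of $B$ paths, called \emph{branches}, each with $\Lambda$ new vertices. Choose one branch $i_k$ uniformly and call it \emph{true}. Extend it by a path of $\Lambda$ further vertices, called a \emph{connector}, which ends in $o_{k+1}$. The \emph{target} is $o=o_{K+1}$. The tree has at most $2^{16L}$ vertices. Identify them with actions through a uniformly random injective labeling into $\mathcal A\setminus\{\bot\}$. Let $d$ be the tree distance. Call two actions \emph{near} if both are vertices and their distance is at most $\Lambda$.

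Let $b(u)=24t$ if $u$ is the $t$-th vertex of a true branch, and $b(u)=0$ otherwise. Put
\[
h(u)=-12\,d(u,o)-b(u)\in[-Z,0].
\]
At the $t$-th vertex of \emph{any} branch of stage $k$ we have $h=-12(d(o_k,o)+t)$. So $h$ does not distinguish the true branch.

For each stage, choose $l_k$ uniformly from $\{1,\dots,n\}$. For $u$ in a branch of stage $k$, set
\[
W(u,l)=b(u)\one\{l=l_k\}+\sigma g(u,l),
\]
with independent standard Gaussians $g(u,l)$. Let $W_k$ be the matrix of these entries. Set $W(u,\cdot)=0$ at all other vertices.

The penalty for being apart is $\varphi(k)=2^k$ for $k\le L$, and $\varphi(L+t)=2^L(t^2+3t+4)/4$ for $t\ge0$. It is increasing, $\varphi(k+1)\le2\varphi(k)$, and $\varphi(\Lambda)\le16L^22^L$. Its second difference at $k\ge1$ is $2^{\min\{k,L\}-1}$. With $\gamma=1/(32L^2)$, it follows for $k<\Lambda$ that
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi(k+1)-\varphi(k)&\ge\gamma\varphi(k+1)&&(k\ge0),\\
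\varphi(k+1)-2\varphi(k)+\varphi(k-1)&\ge\gamma\varphi(k+1)&&(k\ge1).
\end{aligned}
\end{equation}

Define a tensor $\bar\Theta$ by
\[
(U(u,v),w(u,v))=
\begin{cases}
(h(u)-\varphi(d(u,v)),\ W(u,\cdot))&\text{if $u,v$ are near},\\
(-10Z+5Z\,\one\{u=o_1\},\ 0)&\text{if }v=\bot,\\
(-100Z,\ 0)&\text{otherwise.}
\end{cases}
\]
The instance is $\Theta=\bar\Theta+\sigma_0\Xi$, where $\Xi$ has independent standard Gaussian entries. All the random choices above are independent.

Let $\mathcal E$ be the event that all entries of $g$ and $\Xi$ are at most $L$ in absolute value. There are $2^{O(L)}$ entries, so $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$ both tensors are admissible, $|\sigma g|\le\epsilon_0$, and uniformly
\begin{equation}\label{eq:close}
|G_\Theta-G_{\bar\Theta}|=O(m^2L\sigma_0)\le\epsilon_0/4 .
\end{equation}

\subsubsection*{All approximate equilibria lie at the target}

\begin{lemma}\label{lem:eq}
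On $\mathcal E$, every $\epsilon_0$-NE $(x,q,z)$ of $G=G_{\bar\Theta}$ has $x(o)\ge1/2$.
\end{lemma}

\begin{proof}
Changing $x$ and $z$ by $t$ in total variation changes $G$ by $O(L^2Zt)$, uniformly in $q$. It therefore changes the Nash gap by $O(L^2Zt)$. We use this fact repeatedly.

\emph{Step 1: agent 2 almost never plays $\bot$.} Let $s=z(\bot)$ and
\[
\psi(v)=m\one\{v=\bot\}+\sum_jp_j(w(x,v))q_j .
\]
Apart from the square in $\Gamma$, the payoff is affine in $z$. Also $\psi(\bot)-\psi(v)\ge m/2$ for $v\ne\bot$. Hence
\[
\epsilon_0\ge\E_{v\sim z}G(x,q,v)-G(x,q,z)=\nu\operatorname{Var}_z(\psi)\ge s(1-s)\nu m^2/4,
\]
so $\min\{s,1-s\}=O(\epsilon_0/Z)$.

Suppose that $1-s=O(\epsilon_0/Z)$. Replacing $z$ by $\bot$ gives an $O(L^2\epsilon_0)$-NE. Agent 1 then gains $5Z(1-x(o_1))$ by switching to $o_1$, so $1-x(o_1)=O(L^2\epsilon_0/Z)$. Thus $(o_1,q,\bot)$ is an $O(L^4\epsilon_0)$-NE. But its payoff is at most $-4Z$, while $G(o_1,q,o_1)\ge-2Z-1$. This is a contradiction.

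So $s=O(\epsilon_0/Z)$. Condition $z$ on $v\ne\bot$. The result is an $\epsilon_1$-NE with $\epsilon_1=O(L^2\epsilon_0)$.

\emph{Step 2: both agents stay in one small ball.} The deviation to $\bot$ shows that $G(x,q,z)\ge-12Z$. Call $u$ \emph{good} if $G(u,q,z)\ge-13Z$. Each $G(u,q,z)$ is at most $G(x,q,z)+\epsilon_1$. By convexity in $x$, their average under $x$ is at least $G(x,q,z)$. By Markov's inequality, the actions that are not good have $x$-mass at most $\epsilon_1/Z$.

A good $u$ has $U(u,z)\ge-14Z$. All entries of $U$ are nonpositive. For $v\ne\bot$, we have $U(u,v)\le-100Z$ unless $u,v$ are vertices within distance $L$. So a good $u$ is a vertex, and $z$ has mass at least $0.86$ within distance $L$ of it. The same statements hold for agent 2, with $v\ne\bot$ called good if $G(x,q,v)\ge-13Z$.

Fix a good $u_0$. Every good $u$ is within $2L$ of $u_0$, because their balls of radius $L$ meet. Every good $v$ is within $L$ of a good $u$. Condition $x$ and $z$ on the ball of radius $3L$ around $u_0$. The result is an $\epsilon_2$-NE with $\epsilon_2=O(L^4\epsilon_0)$. Let $\mathcal B$ be the ball of radius $3L+1$ around $u_0$. It is a subtree, and any two of its vertices are near.

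\emph{Step 3: the expected penalty is small.} For $u\in\mathcal B$, let
\[
\Psi(u)=-12\,d(u,o)-\E_{v\sim z}\varphi(d(u,v)),
\]
and let $u^*$ maximize $\Psi$ on $\mathcal B$. Now $w(x,z)=\sum_ux(u)W(u,\cdot)$. So \eqref{eq:max} gives $G(x,q,z)\le\E_x\Psi+\epsilon_0$ and $\max_{q'}G(u^*,q',z)\ge\Psi(u^*)-\epsilon_0$. Therefore
\begin{equation}\label{eq:reg}
\E_{u\sim x}[\Psi(u^*)-\Psi(u)]\le\epsilon_3:=\epsilon_2+2\epsilon_0 .
\end{equation}

Let $\mathcal C$ be the ball of radius $1$ around $u^*$. For $u\in\mathcal B\setminus\mathcal C$, let $u',u''$ be the next two vertices on the path to $u^*$. The distances from $(u,u',u'')$ to any vertex have the form $(k+1,k,k-1)$, $(k-1,k,k+1)$ or $(k+1,k,k+1)$. By \eqref{eq:phi},
\[
\Psi(u)-2\Psi(u')+\Psi(u'')\le-\gamma\,\E_{v\sim z}\varphi(d(u,v)).
\]
In particular $\Psi$ is concave along every path leaving its maximizer $u^*$, so $\Psi(u^*)\ge\Psi(u'')\ge\Psi(u')$. Hence $\Psi(u^*)-\Psi(u)\ge\gamma\E_{v\sim z}\varphi(d(u,v))$. Write $\varphi$ for $\varphi(d(u,v))$ under $x\otimes z$. By \eqref{eq:reg},
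\[
\E[\varphi;\,u\notin\mathcal C]\le\epsilon_3/\gamma .
\]

Let agent 2 deviate by moving each $v\notin\mathcal C$ one step toward $u^*$. All pairs stay near, so $\Gamma$ does not change. If $u\in\mathcal C$, the move lowers the distance by one and the penalty by at least $\gamma\varphi$. If $u\notin\mathcal C$, it raises the penalty by at most $\varphi$. Thus
\[
\gamma\,\E[\varphi;\,u\in\mathcal C,\ v\notin\mathcal C]\le\epsilon_2+\epsilon_3/\gamma .
\]
For $u,v\in\mathcal C$ we have $\varphi\le4$. Altogether, $\E\varphi\le4+O(L^8\epsilon_0)=4+o(1)$.

\emph{Step 4: conclusion.} Let $u^+$ be the neighbor of $u$ toward $o$, with $o^+=o$. For $u$ in the support of $x$, we have $u^+\in\mathcal B$ and
\[
\Psi(u^*)-\Psi(u)\ge\Psi(u^+)-\Psi(u)\ge12\cdot\one\{u\ne o\}-\E_{v\sim z}\varphi(d(u,v)).
\]
By \eqref{eq:reg}, $12(1-x(o))\le4+o(1)$. Conditioning changed $x$ by $o(1)$, so the original $x$ has $x(o)\ge2/3-o(1)$.
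\end{proof}

\subsubsection*{The target is hard to find}
We use a standard divergence formula, in a form that lets the mean change in directions not yet measured.

\begin{lemma}\label{lem:kl}
A deterministic procedure makes a bounded number of adaptive linear measurements. In experiment 1 it measures $\mu+\varsigma\Xi$, where $\Xi$ is a standard Gaussian vector. In experiment 2 its $t$-th measurement is applied to $\mu_t+\varsigma\Xi$, where $\mu_t$ is determined by earlier answers and $\mu_t-\mu_{t-1}$ is orthogonal to all earlier measurement vectors. Let $\mu'$ be the last $\mu_t$, and let $\Pi$ project onto the span of all measurement vectors. Then the laws of the answers satisfy
\[
\mathrm{KL}(\mathbb P_2\|\mathbb P_1)=\E_2\|\Pi(\mu-\mu')\|^2/(2\varsigma^2).
\]
\end{lemma}

\begin{proof}
In experiment 2, all answers up to time $t$ are measurements of $\mu_t+\varsigma\Xi$. So in both experiments we may discard redundant measurements and orthonormalize the others, obtaining vectors $f_t$. Given the past, the $t$-th answer is Gaussian with variance $\varsigma^2$. Its mean is $\langle f_t,\mu\rangle$ in experiment 1, and $\langle f_t,\mu_t\rangle=\langle f_t,\mu'\rangle$ in experiment 2. Now apply the chain rule for divergence.
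\end{proof}

By Lemma~\ref{lem:emb}(b), an algorithm is a procedure that measures $\Theta$ linearly. We call the measurements for one evaluation a \emph{query}. If the answers fit no admissible tensor, the procedure continues with arbitrary queries of the same form.

\begin{lemma}\label{lem:hide}
Uniformly over algorithms, the probability that one of the first $T$ queries has $x(o)\ge1/2$ is $o(1)$.
\end{lemma}

\begin{proof}
Fix the random seed of the algorithm. We compare the real experiment with one in which the tree is inserted gradually.

\emph{Step 1: the delayed experiment.} Split the vertices into blocks $Y_1,\dots,Y_{K+1}$. Block $Y_k$ consists of the connector ending in $o_k$ and the branches of stage $k$. For $k=1$ the root replaces the connector, and for $k=K+1$ there are no branches. The \emph{data} of block $k$ are its labels and, for $k\le K$, also $(i_k,l_k,W_k)$.

Let $\Theta^0$ be the tensor defined like $\bar\Theta$ but with no pair counted as near. Write $\bar\Theta=\Theta^0+\sum_k\Delta_k$, where $\Delta_k$ is supported on the near pairs whose later block is $Y_k$. Branches and connectors have length $\Lambda$. So such a pair either lies inside $Y_k$, or joins the connector in $Y_k$ to the true branch of stage $k-1$. The tensor $\Delta_k$ is determined by the data of blocks $1,\dots,k$, and it depends on $(i_k,l_k)$ only through $W_k$.

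Let $\Pi_t$ project $\mathbb R^{\mathcal A}$ onto the span of the vectors $x,z$ in the first $t$ queries, with $\Pi_0=0$ and $\Pi_{T+1}=\Pi_T$. For a set $Y$ of actions, let $\ell_t(Y)=\sum_{u\in Y}\|\Pi_te_u\|^2$. Then $\ell_t(\mathcal A)\le2T$.

Put $\rho=2^{-12L}$ and $\tau_1=1$. Let $\tau_{k+1}$ be the first $t\in(\tau_k,T]$ at which the true branch of stage $k$ has $\ell_t>\rho$, or $T+1$ if there is none. Let $\Delta_k'$ be $\Delta_k$ with $I-\Pi_{\tau_k-1}$ applied in each of the first two indices. The \emph{delayed experiment} answers query $t$ from
\[
\Theta^0+\sum_{k:\,\tau_k\le t}\Delta_k'+\sigma_0\Xi .
\]
Each measurement vector of a query has that query's $x$ as its first factor or its $z$ as its second. So $\Delta_k'$ is orthogonal to all measurements made before query $\tau_k$. Expectations below refer to the delayed experiment.

\emph{Step 2: the two experiments are close.} Given $\Xi$ and the data of the blocks before $k$, the projection $\Pi_{\tau_k}$ is determined. Each label in $Y_k$ is still uniform on at least $M/2$ actions. Hence
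\begin{equation}\label{eq:lev}
\E\|\Pi_{\tau_k}e_u\|^2\le4T/M\qquad(u\in Y_k).
\end{equation}
Now let $u$ be the vertex at a given depth of the true branch of stage $k-1$. If $\tau_k-1>\tau_{k-1}$, then $\|\Pi_{\tau_k-1}e_u\|^2\le\rho$. Otherwise this quantity is at most $\|\Pi_{\tau_{k-1}}e_u\|^2$, to which \eqref{eq:lev} applies because $i_{k-1}$ is independent of the labels. Thus $\E\|\Pi_{\tau_k-1}e_u\|^2\le2\rho$.

The triangle inequality gives
\[
\|\Delta_k-\Delta_k'\|\le\sum_u\|\Pi_{\tau_k-1}e_u\|\big(\|\Delta_k(u,\cdot,\cdot)\|+\|\Delta_k(\cdot,u,\cdot)\|\big).
\]
Let $\mathcal E_g$ be the event that $|g|\le L$ entrywise. On it, each vector $\Delta_k(u,v,\cdot)$ has norm at most $2^{2L}$. In $\Delta_k$, a vertex of the previous true branch has at most $\Lambda$ partners, and a vertex of $Y_k$ has at most $2^{16L}$. By Minkowski's inequality,
\[
\Big(\E\,\one_{\mathcal E_g}\Big\|\sum_k(\Delta_k-\Delta_k')\Big\|^2\Big)^{1/2}
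\le2^{2L+1}\Big(K\Lambda^2\sqrt{2\rho}+2^{32L}\sqrt{4T/M}\Big)=o(\sigma_0).
\]
Apply Lemma~\ref{lem:kl} conditionally on all block data. The terms $\Delta_k'$ with $\tau_k=T+1$ are orthogonal to all measurements, so they may be included in $\mu'$. The conditional divergence, integrated over $\mathcal E_g$, is then $o(1)$. By Pinsker's inequality and $\Pr(\mathcal E_g)=1-o(1)$, the joint laws of block data and answers in the two experiments differ by $o(1)$ in total variation.

\emph{Step 3: each stage is slow.} Call stage $k$ \emph{short} if $\tau_{k+1}\le t^*:=\min\{\tau_k+T_0,T\}$. Condition on $\Xi$, on the data of earlier blocks and on the labels of $Y_k$. Suppose $\tau_k\le T$, since otherwise the stage is not short. Run the delayed experiment until query $t^*$ is chosen, but never insert block $k+1$. This run agrees with the delayed experiment through the choice of query $\tau_{k+1}$. So if the stage is short, branch $i_k$ has $\ell_{t^*}>\rho$ in this run.

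The only remaining randomness is $W_k$. It enters $\Delta_k$ as $W_k(u,l)\one\{v\in Y_k\text{ is near }u\}$, and this indicator is fixed. Hence each of the at most $T_0$ answers is computed from one left product $f^\top W_k$ and two right products $W_kc$. The measurement vectors on $W_k$ thus lie in $\mathcal F\otimes\mathbb R^n+\mathbb R^{B\Lambda}\otimes\mathcal H$, for subspaces with $\dim\mathcal F\le T_0$ and $\dim\mathcal H\le2T_0$.

Given $(i_k,l_k)=(i,l)$, the mean of $W_k$ is $b_i\otimes e_l$, where $b_i$ is supported on branch $i$. The vectors $b_i$ are orthogonal and have a common squared norm $O(L^3)$. The projection of $b_i\otimes e_l$ onto the measured space has squared norm at most
\[
\|\Pi_{\mathcal F}b_i\|^2+\|b_i\|^2\|\Pi_{\mathcal H}e_l\|^2 .
\]
Compare with the \emph{null run}, in which $W_k=\sigma g$. Apply Lemma~\ref{lem:kl} with the null run as experiment 2. Its law does not depend on $(i,l)$, so the divergence averaged over $(i,l)$ is at most
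\[
\frac{O(L^3)}{\sigma^2}\Big(\frac{T_0}B+\frac{2T_0}n\Big)=O(1/L).
\]
In the null run, at most a fraction $2T/(\rho B)=o(1)$ of the branches have $\ell_{t^*}>\rho$. By Pinsker's inequality, stage $k$ is short with probability $o(1)$, uniformly in $k$.

\emph{Step 4: conclusion.} If $\tau_{K+1}\le T\le KT_0/2$, at least half of the stages are short. By Markov's inequality this has probability $o(1)$. If $\tau_{K+1}=T+1$, a query with $x(o)\ge1/2$ forces $\|\Pi_{\tau_{K+1}}e_o\|\ge x(o)/\|x\|\ge1/2$. By \eqref{eq:lev} this has probability at most $16T/M$. Step 2 transfers these bounds to the real experiment.
\end{proof}

\subsubsection*{Completion of the proof}
Choose the largest $L$ such that
\[
\epsilon\le\frac{\beta a^2\epsilon_0}{2}=\frac{\min\{\beta,\beta^3\}}{2\cdot200^2\cdot120\,L^{11}2^L}.
\]
Then $2^L\asymp\lambda/(\log\lambda)^{11}$ and $T\asymp2^{3L/2}/L^{25.5}\asymp\lambda^{3/2}/(\log\lambda)^{42}$. For $\lambda\ge\lambda_0$ we therefore have $T\ge\lambda^{3/2}/(\log\lambda)^{43}$, $m+8\le\sqrt\lambda$ and $M\le\lambda^{100}$.

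On $\mathcal E$, an $\epsilon$-NE of the MV-TSG gives an $(\epsilon_0/2)$-NE of $G_\Theta$, by Lemma~\ref{lem:emb}. By \eqref{eq:close} this is an $\epsilon_0$-NE of $G_{\bar\Theta}$, so $x(o)\ge1/2$ by Lemma~\ref{lem:eq}. By Lemma~\ref{lem:hide}, conditionally on $\mathcal E$, the algorithm evaluates such a policy within $T$ queries with probability $o(1)$. Hence this probability is at most $1/3$ for some fixed instance in $\mathcal E$. \qed

\end{document}
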